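# Approximation Schemes for Fixed-Priority Scheduling of Dynamic Self-Suspending Tasks under Suspension-Coherent Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained-deadline sporadic tasks with dynamic self-suspension under preemptive fixed-priority scheduling on one processor. Modeling suspension as blocking loses a speed factor of 2 against an exact analysis. To our knowledge, no smaller factor has been proved for any polynomial or pseudo-polynomial test or priority assignment in this model. We reduce the factor to $1+\varepsilon$ for both problems, in polynomial time for every fixed $\varepsilon>0$, where speed scales execution and suspension times alike. If each suspension time is at most a fixed multiple of the execution time, the same holds when only the processor speed is scaled.

## 1 Introduction

This report shows that dynamic self-suspending tasks can be analyzed, and given fixed priorities, with an arbitrarily small loss in polynomial time. For the model defined below and every fixed $\varepsilon>0$, we give two algorithms:

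- A safe schedulability test for a given priority order. It accepts every system that would remain schedulable if its periods and deadlines were divided by $1+\varepsilon$ (Theorem 1).
- A priority assignment. It finds a schedulable order whenever some order has this margin (Theorem 2).

The number of tasks, the ratios between their periods, and their suspension times are unrestricted.

A system $\tau$ consists of $n$ sporadic tasks $\tau_i=(C_i,S_i,D_i,T_i)$ with rational parameters $C_i>0$, $S_i\ge0$ and $0<D_i\le T_i$. The jobs of $\tau_i$ are released at least $T_i$ apart. Each executes for at most $C_i$, suspends for at most $S_i$ in total, and must finish within $D_i$ of its release. A job may suspend any finite number of times and at any moment, including the moment at which it is dispatched. It is finished when it has neither execution nor suspension left. We write $U_i=C_i/T_i$ for the utilization and set $A_i=C_i+S_i$.

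One preemptive processor always runs the ready job of highest priority. When a priority order is fixed, smaller indices denote higher priorities. The order is *schedulable* if no legal behavior causes a deadline miss. The *mass* of a set of tasks is the sum of their $C_i$. The *position* of $\tau_i$ in an ordered list is $P_i=\sum_{h\le i}C_h$.

At *speed* $s$, both $C_i$ and $S_i$ are divided by $s$. This is known as suspension-coherent speedup [4]. Equivalently, all $D_i$ and $T_i$ are multiplied by $s$. We use the second form and denote the resulting system by $\tau(s)$. Lengthening periods or deadlines preserves schedulability.

The results have three limits. They compare with fixed-priority scheduling, not with arbitrary schedulers. If only the processor speed is scaled, we obtain the factor $1+\varepsilon$ for bounded $S_i/C_i$ (Corollary 1), and we leave the unbounded case open. Finally, the dependence of the running times on $\varepsilon$ is far too large for practical use.

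## 2 Suspension as Blocking and the Factor 2

Rajkumar, Sha, and Lehoczky [18] and Liu [17] treated self-suspension as a blocking term. Chen, Huang, and Nelissen [5] proved this safe: if the higher-priority tasks meet their deadlines, then so does $\tau_k$, provided that

$$\exists t\in(0,D_k]:\quad A_k+\sum_{i<k}\min(C_i,S_i)+\sum_{i<k}\left\lceil \frac t{T_i}\right\rceil C_i\le t. \tag{1}$$

For a necessary condition, release all tasks synchronously and periodically. Let only $\tau_k$ suspend, during the first $S_k$ time units in which it could run. Its finishing time shows that it meets its deadline only if

$$\exists t\in(0,D_k]:\quad A_k+\sum_{i<k}\left\lceil \frac t{T_i}\right\rceil C_i\le t. \tag{2}$$

Hence Eq. (1) accepts, at speed 2, every order that is schedulable at speed 1. This factor is tight. The tasks $(1,1,2,10)$ and $(x,0,1+x,10)$ are schedulable in this order for small $x>0$, but Eq. (1) needs speed $(2+x)/(1+x)$.

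Later tests combine blocking with release jitter [6,12] or tighten the jitter term [10]; see [7] for a review. We know of no guarantee below 2 for them. For priority assignment, Huang et al. [14] proved the factor 2 against the best fixed-priority order, using Audsley's algorithm [1]. Günzel et al. [11] gave an optimal assignment for synchronous harmonic tasks. Chen [3] showed that, if suspensions are not sped up, fixed priorities have no bounded factor against optimal schedules.

Without suspension, Eq. (2) is exact, and Fisher and Baruah [9] gave an approximation scheme. Even then the exact problem is NP-hard [8], so the factor 1 is out of reach in polynomial time unless P = NP.

With suspension, the synchronous release is no longer the worst case. How long a job can defer its work depends on the higher-priority jobs in its window. Their behavior depends on still earlier jobs, through up to $n$ priority levels. The relative order of the higher-priority tasks also matters, which rules out a direct use of Audsley's algorithm. The next two sections overcome these two difficulties.

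We use several standard tools. Discarding a light band of parameters is the shifting technique [13], and a related separation of periods is used for pinwheel scheduling in [16]. We also use randomized rounding, the trimming of a dynamic program in the manner of [15], and linear response-time bounds of the kind studied in [2].

## 3 Our Schedulability Test

We begin with a description of schedules that does not mention suspension intervals. An instant is *level-$i$ idle* if none of $\tau_1,\dots,\tau_i$ executes. A *trace* of an ordered list of tasks is a finite set of jobs, each with a window $[r,f)$ and a finite union of execution intervals inside that window, such that:

- no two jobs execute at the same time;
- the windows of $\tau_i$ are disjoint, and their starts (the releases) are at least $T_i$ apart;
- each job of $\tau_i$ executes for at most $C_i$, and its window contains at most $S_i$ level-$i$ idle time.

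Let $\sigma_k$ be the list of the tasks with higher priority than $\tau_k$.

**Lemma 1.**
*(a) Suppose that the tasks of $\sigma_k$ meet their deadlines and that $\tau_k$ can miss one. Then $\sigma_k$ has a trace in which the windows of each $\tau_i$ have length at most $D_i$, and some interval of length $D_k$ contains less than $A_k$ idle time.*

*(b) If a trace of $\sigma_k$ has an interval of length at least $D_k$ with less than $A_k$ idle time, then $\tau_k$ can miss a deadline.*

**Proof.** (a) Cut the schedule at the first missed deadline of $\tau_k$, and let each window run from release to completion or to the cut. A pending job of $\tau_i$ is suspended at every level-$i$ idle instant, so the jobs of $\sigma_k$ form a trace. The late job of $\tau_k$ executes or is suspended whenever this trace is idle. Since it is unfinished, it has seen less than $A_k$ such time.

(b) Let each job of $\tau_i$ suspend exactly at the level-$i$ idle instants of its window. The fixed-priority scheduler then reproduces the execution in the trace. Release a job of $\tau_k$ at the start of the interval. Let it suspend during the first $S_k$ units of idle time and then request $C_k$ units of execution. It misses its deadline. ∎

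**Property 1.** *If $\tau_k$ meets its deadlines, then $P_k+S_k\le D_k$ and $\sum_{i\le k}U_i\le1$.*

This follows from Eq. (2).

**Property 2.** *In a trace, $\tau_i$ executes for at most $U_i\ell+2C_i$ in any interval of length $\ell$.*

Indeed, at most $\lceil \ell/T_i\rceil+1$ of its windows meet the interval.

**Property 3.** *For $0<x\le1$, a list of total weight at most 1 can be cut into at most $3/x$ consecutive groups, each of which is a single item or has weight at most $x$.*

Cut greedily. Any two adjacent groups then weigh more than $x$ together.

### Constants and certificates

In the proofs, $\varepsilon\le1/200$ is the reciprocal of an integer, and $\lambda=1-30\varepsilon$. A system is *tame* if $\sum_iU_i\le\lambda$ and $D_i\le(1-\varepsilon)T_i$ for all $i$.

The *scale* of $\tau_k$ is the integer power of two $L$ with $L/2<D_k\le L$. While analyzing $\tau_k$ we take $L$ as the time unit, so that $1/2<D_k\le1$.

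Consider the $1/\varepsilon$ disjoint bands $(\delta,\delta/\varepsilon]$ for $\delta=\varepsilon^2,\varepsilon^3,\dots,\varepsilon^{1+1/\varepsilon}$. In a tame system, the tasks whose periods lie in one of these bands have total utilization at most $\varepsilon$. Fix the first such $\delta$. It depends on the system and the scale, but not on the priority order. Set

$$G=\frac3\delta,\qquad \Gamma=\frac{2G}\varepsilon,\qquad N=\frac{\Gamma^{1/\delta}}\delta,\qquad \eta=\frac{\varepsilon\delta}{20},\qquad \gamma=\frac{\eta^2}{2N}.$$

These numbers are bounded above and below by positive functions of $\varepsilon$. A task is *short* if $T_i\le\delta$. Let $u_k$ be the total utilization of the short tasks in $\sigma_k$.

A certificate describes a trace by the amount of work in each of $N$ cells. A *pattern* is a possibly empty sequence of jobs. Job $j$ has a first cell $a_j$ and a last cell $b_j$ in $\{1,\dots,N\}$, where $a_j\le b_j\le a_{j+1}$ and $a_j<a_{j+1}$. It also has nonnegative *shares* in the cells $a_j,\dots,b_j$, which sum to at most 1.

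Suppose that every task of a list $\sigma$ has a pattern. Let $y_{i,c}$ be the sum of the shares of $\tau_i$ in cell $c$. At most two of its jobs use a cell, so $y_{i,c}\le2$. Let $W_{i,c}=\sum_{h\le i}C_hy_{h,c}$, and let $W_c$ be the same sum over the whole list. We write $x^+=\max(x,0)$.

**Definition 1.** The patterns form a *$(\rho,w)$-certificate* for $(\sigma,\tau_k)$ if the following hold.

- **(C1)** Every task with a nonempty pattern has $T_i>\delta/\varepsilon$ and $P_i>\delta+w$.
- **(C2)** Consecutive jobs of $\tau_i$ satisfy $(a_{j+1}-a_j+1)\delta\ge\rho T_i$.
- **(C3)** Every job $j$ of $\tau_i$ satisfies $\sum_{a_j<c<b_j}(w-W_{i,c})^+\le S_i$.
- **(C4)** Some set $I$ of consecutive cells satisfies $(|I|+1)\delta\ge\rho D_k$ and $\sum_{c\in I}(w-W_c)^+<A_k$.

The argument has three steps. A deadline miss yields a certificate. A certificate yields a deadline miss at speed $\lambda$. Finally, a certificate carries over to any similar list, and in particular to a list of bounded length.

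### Step 1: From a deadline miss to a certificate

Deleting a piece of the time axis never increases a suspension. It only brings releases closer together. We use this to remove both the short tasks and the distant past.

**Lemma 2.** *Let $\tau$ be tame, and let $\sigma_k$ have mass at most 1. If the tasks of $\sigma_k$ meet their deadlines and $\tau_k$ can miss one, then $(\sigma_k,\tau_k)$ has a $(\rho,\delta)$-certificate with $\rho=1-u_k-15\varepsilon$.*

**Proof.** Take the trace of Lemma 1(a). Let its interval be $[0,D_k)$, and cut the trace at $D_k$.

*Discarding tasks.* For some $\Delta\in\{1,\Gamma,\dots,\Gamma^{1/\delta-1}\}$, the tasks of $\sigma_k$ with periods in $(\Delta,\Gamma\Delta]$ have mass at most $\delta$. We *discard*:

- these tasks;
- the tasks with periods in $(\delta,\delta/\varepsilon]$, whose mass is at most $\varepsilon\cdot\delta/\varepsilon=\delta$;
- the tasks with $P_i\le2\delta$, which include all short tasks by Property 1.

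The discarded mass is at most $4\delta$. The discarded tasks with periods above $\delta/\varepsilon$ have mass at most $3\delta$, and hence utilization at most $3\varepsilon$. So the discarded utilization is at most $u_k+4\varepsilon$.

Every other task has $P_i>2\delta$. It is either *medium*, with $\delta/\varepsilon<T_i\le\Delta$, or *long*, with $T_i>\Gamma\Delta$. The windows of a long task are separated by gaps of at least $T_i-D_i\ge\varepsilon T_i>2G\Delta$. Thus at most one of them meets $[-G\Delta,D_k)$.

*Removing the past.* By Property 3, cut the remaining tasks, in priority order, into at most $G$ groups, each a single task or of mass at most $\delta$. We start the groups one after another, from the highest priority down. Let $s_g=-(G-g+1)\Delta$, so that $s_{G+1}=0$. For the tasks of group $g$:

- a job released at or after $s_g$ is retained;
- a job of a long task that is pending at $s_g$ is retained from $s_g$ on;
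- every other job is dropped.

A dropped job of group $g$ ends by $s_g+\Delta=s_{g+1}$.

Now delete two kinds of instants from $[s_1,D_k)$. The first are those at which a discarded task executes. The second are, for each group $g$ with more than one task, those from $s_g$ on at which a dropped job of that group executes. The latter involve at most one job per task, so they have measure at most $\delta$ and lie in $[s_g,s_{g+1})$. All other execution that is not retained becomes idle time.

This adds no idle time to $[0,D_k)$, and no level-$i$ idle time to a retained window of $\tau_i$. To see this, consider execution of a task $\tau_h$ in group $g$ that has become idle time. There are two cases.

1. It lies before $s_g$. Then it precedes time 0 and every retained window of a task $\tau_i$ with $i\ge h$.
2. It belongs to a dropped job, and $\tau_h$ is alone in its group. Then it lies before $s_{g+1}$, so it precedes time 0 and the retained windows of all later groups. It also lies outside the retained windows of $\tau_h$, because the windows of one task are disjoint.

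*Bounding the deleted time.* An interval of length $\ell\ge\delta/\varepsilon$ meets at most $\ell+2$ of the intervals $[s_g,s_{g+1})$. By Property 2, the time deleted from it is at most

$$(u_k+4\varepsilon)\ell+8\delta+(\ell+2)\delta\le(u_k+15\varepsilon)\ell .$$

After we close up the gaps, the interval therefore has length at least $\rho\ell$. In particular, consecutive retained releases of $\tau_i$ are at least $\rho T_i$ apart. This exceeds $\delta$, since $\rho\ge15\varepsilon$. The interval $[0,D_k)$ keeps length at least $\rho D_k$.

*Reading off the certificate.* The new axis has length at most $G\Delta+1\le\varepsilon N\delta$. Cover it by $N$ half-open cells of length $\delta$, with a cell boundary at the image of 0. For a retained job of $\tau_i$, let $a_j$ and $b_j$ be the cells that contain the two ends of its window. Its share in a cell is its execution there divided by $C_i$. Discarded tasks get empty patterns.

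The bounds above show that these are patterns and that (C1) and (C2) hold. A cell with $a_j<c<b_j$ lies inside the window and has level-$i$ idle time $\delta-W_{i,c}$. This gives (C3). The cells contained in the image of $[0,D_k)$ give (C4). ∎

### Step 2: From a certificate to a deadline miss

Condition (C3) charges a job nothing in its first and last cells. The next proof arranges each cell so that this is true of all jobs at once, including those with $S_i=0$.

**Lemma 3.** *Let $\tau$ be tame. Suppose that $(\sigma_k,\tau_k)$ has a $(\rho,w)$-certificate with $1-u_k-20\varepsilon\le\rho\le1$ and $(1-\varepsilon)\delta\le w\le\delta$. Then the order is not schedulable in $\tau(\lambda)$.*

**Proof.** Suppose that it is schedulable. By Property 1, every short task has position at most $\delta$. So the short tasks have mass at most $\delta$, and by (C1) they precede every task with a nonempty pattern.

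*Filling the cells.* Lay out $N$ cells of length $w$. In cell $c$, give $\tau_i$ the execution time $\min(w,W_{i,c})-\min(w,W_{i-1,c})$, where $W_{0,c}=0$. This is at most $C_iy_{i,c}$. Split it among the jobs of $\tau_i$ so that none receives more than $C_i$ times its share. The level-$i$ idle time of the cell is then exactly $(w-W_{i,c})^+$.

Arrange these pieces, including the empty ones, in the following order:

1. the jobs with $a_j<c=b_j$, from highest to lowest priority;
2. the jobs with $a_j<c<b_j$, followed by the idle time;
3. the jobs with $a_j=c$, from lowest to highest priority.

Let the window of a job run from the start of its first piece to the end of its last piece. Within cells $a_j$ and $b_j$, the window contains only the job's own execution and execution of higher priority. Its level-$i$ idle time is thus the sum in (C3), which is at most $S_i$. If two jobs of one task use the same cell, the earlier is in part 1 and the later in part 3. Their windows are therefore disjoint.

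By (C1) and (C2), consecutive releases of $\tau_i$ are separated by at least

$$(a_{j+1}-a_j-1)w\ge(1-\varepsilon)(\rho T_i-2\delta)\ge(\rho-3\varepsilon)T_i .$$

Likewise, the cells of $I$ form an interval of length at least $(\rho-3\varepsilon)D_k$, with less than $A_k$ idle time.

*Restoring the short tasks.* On a new time axis, release each short task $\tau_i$ of $\sigma_k$ with period $\lambda T_i$, full execution time, and no suspension. Call the time that these tasks leave unused *free*. There is unboundedly much free time, because $u_k<\lambda$.

The short tasks meet their deadlines, so their backlog never exceeds $\delta$. In an interval of length $\lambda\ell$ they release at least $u_k\ell-\delta$ work. For $\ell\ge\delta/\varepsilon$, the free time in such an interval is therefore at most

$$(\lambda-u_k)\ell+2\delta\le(1-u_k-28\varepsilon)\ell<(\rho-3\varepsilon)\ell. \tag{3}$$

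Place the cells, in order, into the free time, and cut the schedule after the last cell. The inserted execution has higher priority than all jobs in the cells, so no window gains idle time at its level. Eq. (3) with $\ell=T_i$ shows that the releases of $\tau_i$ are now at least $\lambda T_i$ apart. With $\ell=D_k$, it shows that the cells of $I$ span at least $\lambda D_k$.

We have built a trace for $\tau(\lambda)$ to which Lemma 1(b) applies. This is a contradiction. ∎

### Step 3: Moving a certificate to a similar list

Let $Z=N\delta/(\varepsilon\eta)+1$. The *type* of $\tau_i$ is the pair

$$\big(\min(\lceil T_i/\eta\rceil,Z),\ \min(\lceil S_i/\eta\rceil,Z)\big).$$

There are at most $(Z+1)^2$ types.

**Definition 2.** Let $\sigma$ and $\sigma'$ be lists of mass at most 1, where primes mark the quantities of $\sigma'$. A *coupling from $\sigma$ to $\sigma'$* assigns a number $\mu_{ij}\ge0$ to each task $i$ of $\sigma$ and each task $j$ of $\sigma'$. We call $i$ and $j$ *partners* if $\mu_{ij}>0$. We require that:

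- $\sum_j\mu_{ij}\le C_i$ and $\sum_i\mu_{ij}\le C'_j$;
- the unmatched mass $\sum_i(C_i-\sum_j\mu_{ij})$ is at most $\eta$;
- partners have the same type and satisfy $|P_i-P'_j|\le\eta$;
- a task $j$ with $C'_j>\gamma$ has at most one partner.

**Lemma 4.** *Suppose that there is a coupling from $\sigma$ to $\sigma'$. Let $\tau_k$ and $\tau_{k'}$ have the same scale, with $|D_k-D_{k'}|\le\eta$ and $|A_k-A_{k'}|\le\eta$. If $(\sigma,\tau_k)$ has a $(\rho,w)$-certificate with $2\varepsilon\le\rho\le1$ and $10\eta<w\le\delta$, then $(\sigma',\tau_{k'})$ has a $(\rho-\varepsilon,\,w-10\eta)$-certificate.*

**Proof.** A task of $\sigma'$ without partners gets the empty pattern. Every other task $j$ independently copies the pattern of a partner $i$, chosen with probability $\mu_{ij}/\sum_h\mu_{hj}\ge\mu_{ij}/C'_j$.

Fix a cell $c$. The variable $C'_jy'_{j,c}$ is constant if $C'_j>\gamma$. Otherwise it lies in $[0,2C'_j]$ and has variance at most $(C'_j)^2\le\gamma C'_j$. So the variances sum to at most $\gamma$. By Kolmogorov's maximal inequality, the probability that some prefix sum deviates from its mean by $\eta$ or more is at most $\gamma/\eta^2=1/(2N)$. By a union bound over the cells, some choice of patterns satisfies

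$$W'_{j,c}\ge\sum_{j'\le j}\sum_h\mu_{hj'}\,y_{h,c}-\eta\qquad\text{for all }j,c.$$

Fix this choice, and let $j$ copy $i$. If a task $h\le i$ has a partner $j'>j$, then $P'_{j'}\le P_i+\eta\le P'_j+2\eta$. All such $j'$ together therefore have mass at most $2\eta$. Counting the unmatched mass as well, all but $3\eta$ of the mass of the tasks $h\le i$ is matched to tasks $j'\le j$. Since $y_{h,c}\le2$,

$$W'_{j,c}\ge W_{i,c}-7\eta,\qquad\text{and similarly}\qquad W'_c\ge W_c-3\eta .$$

With the new width $w-10\eta$, each term $z_c$ of a sum in (C3) or (C4) is thus replaced by at most $(z_c-3\eta)^+$. For nonnegative numbers $z_c$,

$$\sum_c(z_c-3\eta)^+\le\Big(\sum_cz_c-3\eta\Big)^+. \tag{4}$$

So one reduction of the width absorbs the errors at all priority levels together. We now check the four conditions.

- **(C1)** The type determines whether $T_i>\delta/\varepsilon$, because $\delta/(\varepsilon\eta)$ is an integer below $Z$. Also, $P'_j\ge P_i-\eta>\delta+w-10\eta$.
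- **(C2)** If the period entry of the type is $Z$, then $\rho T_i>N\delta$, so the pattern has at most one job. Otherwise a nonempty pattern has $T'_j\le T_i+\eta\le(1+\varepsilon)T_i$, and hence $(\rho-\varepsilon)T'_j\le\rho T_i$.
- **(C3)** If the suspension entry of the type is $Z$, then $S'_j\ge N\delta$, and the condition is trivial. Otherwise $S'_j\ge(S_i-\eta)^+$, and Eq. (4) applies.
- **(C4)** Keep $I$. The length condition follows from $D_{k'}\le(1+\varepsilon)D_k$. The strict inequality follows from Eq. (4), since $A_{k'}\ge A_k-\eta$ and $A_{k'}>0$. ∎

**Theorem 1.** *For every $\varepsilon>0$ there is a test for constrained-deadline dynamic self-suspending tasks with a given priority order that has the following properties. If it accepts, the order is schedulable. If the order is schedulable at suspension-coherent speed $1/(1+\varepsilon)$, it accepts. Its running time is $f(\varepsilon)$ times a polynomial in the input length whose degree does not depend on $\varepsilon$.*

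**Proof.** We prove the statement with the speed $s_0=(1-\varepsilon)\lambda\ge1-31\varepsilon$ in place of $1/(1+\varepsilon)$. Rescaling $\varepsilon$ then gives the theorem.

*The test.* Let $\tau^0$ be the input, and obtain $\tau$ by multiplying its deadlines by $1-\varepsilon$. Reject if $\sum_iU_i>\lambda$, or if $P_k>D_k$ in $\tau$ for some $k$. Otherwise $\tau$ is tame, and each $\sigma_k$ has mass at most 1 in the time unit of $\tau_k$.

For each $k$, cut $\sigma_k$ into groups by Property 3 with $x=\gamma$. Within each group, merge the tasks of each type into one task. The merged task has their total mass, and the period and suspension time of any one of them. Keep the groups in order. The resulting list $\bar\sigma_k$ has at most $3(Z+1)^2/\gamma$ tasks.

Reject if some $(\bar\sigma_k,\tau_k)$ has a $(1-u_k-16\varepsilon,\ \delta-10\eta)$-certificate. Otherwise accept.

*Running time.* Enumerate $I$ and the first and last cells of all jobs. The number of choices is bounded in terms of $\varepsilon$. Conditions (C1), (C2) and the length condition in (C4) are checked directly. Minimizing the sum in (C4) over the shares, subject to (C3), is a linear program of bounded size. It has a variable $z\ge0$ with $z\ge w-W$ for each positive part. We compare its optimum with $A_k$.

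*Correctness.* Match the whole mass of each task of $\sigma_k$ to the task into which it was merged. The positions of partners differ by at most $\gamma\le\eta$. In either list, a task of mass above $\gamma$ is alone in its group. So this is a coupling in both directions.

Suppose that $\tau^0$ is unschedulable. Then so is $\tau$. If the initial checks pass, apply Lemma 2 to the highest-priority task that can miss a deadline, and then apply Lemma 4. The resulting certificate makes the test reject.

Conversely, suppose that the test rejects. If it does so in the initial checks, then $\tau(\lambda)$ is unschedulable by Property 1. Otherwise Lemma 4 gives a $(1-u_k-17\varepsilon,\ \delta-20\eta)$-certificate for some $(\sigma_k,\tau_k)$. Since $\delta-20\eta=(1-\varepsilon)\delta$, Lemma 3 shows that $\tau(\lambda)$ is unschedulable. The system $\tau^0(s_0)$ has the same deadlines as $\tau(\lambda)$ and shorter periods, so it is unschedulable too. ∎

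## 4 Our Priority Assignment

We construct polynomially many orders, one of which is nearly optimal, and select among them with Theorem 1. The deadlines may span arbitrarily many scales. However, the order among the higher-priority tasks matters at only a bounded number of these scales.

Let $\tau$ be tame. Call a scale $L$ *heavy* if the tasks with $T_i\le L/\varepsilon$ have mass greater than $\varepsilon L$. Summing over all powers of two gives

$$\sum_L\frac1L\sum_{i:\,T_i\le L/\varepsilon}C_i\le\sum_i\frac{2C_i}{\varepsilon T_i}\le\frac2\varepsilon .$$

So at most $2/\varepsilon^2$ scales are heavy. A task is *heavy* if its scale is heavy, and *light* otherwise. This does not depend on the order.

For a given order, let $V_k$ be the utilization of $\sigma_k$, and let

$$\Phi_k=P_k+S_k+V_kD_k .$$

All parameters here are those of $\tau$.

**Lemma 5.** *Let $\tau$ be tame and let $\tau_k$ be light.*

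*(a) If the order is schedulable in $\tau(\lambda)$, then $\Phi_k\le(1-27\varepsilon)D_k$.*

*(b) If the tasks of $\sigma_k$ meet their deadlines in $\tau$ and $\Phi_k\le(1-2\varepsilon)D_k$, then so does $\tau_k$.*

**Proof.** Let $L$ be the scale of $\tau_k$. Let $F$ consist of the tasks of $\sigma_k$ with $T_i\le L/\varepsilon$, and let $U_F$ be their utilization. The mass of $F$ is at most $\varepsilon L\le2\varepsilon D_k$.

(a) Eq. (2) for $\tau(\lambda)$ gives a time $t\le\lambda D_k$ with $S_k+P_k-2\varepsilon D_k+U_Ft/\lambda\le t$. Since $U_F\le\lambda$,

$$S_k+P_k-2\varepsilon D_k\le(\lambda-U_F)D_k .$$

The other tasks of $\sigma_k$ have mass at most $D_k$ and periods above $D_k/\varepsilon$. Hence $V_k\le U_F+\varepsilon$, and $\Phi_k\le(\lambda+3\varepsilon)D_k$.

(b) Suppose that $\tau_k$ can miss a deadline, and take the trace and interval of Lemma 1(a). The windows of a task outside $F$ are separated by at least $\varepsilon T_i>D_k$, so it executes for at most $C_i$ in the interval. Apply Property 2 to the tasks in $F$. The busy time in the interval is at most

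$$V_kD_k+(P_k-C_k)+2\varepsilon D_k\le D_k-A_k .$$

This contradicts the choice of the interval. ∎

**Lemma 6.** *For fixed $\varepsilon$ and a tame system $\tau$, one can compute in polynomial time a set of orders with the following property. If some order is schedulable in $\tau(\lambda)$, then some order in the set is schedulable in $\tau$.*

**Proof.** Let $\pi^*$ be schedulable in $\tau(\lambda)$, and mark its quantities with a star. By Property 1 we may assume that $A_i\le D_i$ for all $i$. Each heavy scale has its own constants $\delta,\eta,\gamma$, its own types, and its own short tasks, as defined in Section 3. Let $\xi$ be the minimum of $\varepsilon$ and these values of $\gamma$. Below, "bounded" means bounded in terms of $\varepsilon$.

**Step 1: Guessing the outline of $\pi^*$.** Cut $\pi^*$ into a bounded number of consecutive *blocks* so that every block with more than one task has two properties:

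- Its utilization is at most $\varepsilon$.
- For every heavy scale $L$, if it contains a task with $P^*_i\le L$, then its mass is at most $\gamma L/2$.

To obtain such blocks, apply Property 3 once to the utilizations, and once for each heavy $L$ to the masses of the tasks with $P_i^*\le L$. Then take the common refinement.

Let $X_q$ be the mass of the first $q$ blocks, with $X_0=0$. Let $v_q$ be the utilization of the first $q-1$ blocks, rounded down to a multiple of $\varepsilon$. We guess the number of blocks, the single-task blocks and their tasks, every $v_q$, and every $X_q$ with $q\ge1$ up to a factor of 2. There are polynomially many guesses. The algorithm tries all of them, and we analyze the correct one.

For a light task $\tau_k$ and a block $q$, define

$$e_{k,q}=(1-26\varepsilon-v_q)D_k-S_k .$$

If $\tau_k$ lies in block $q$ of $\pi^*$, then Lemma 5(a) gives

$$P^*_k+\varepsilon D_k\le e_{k,q}. \tag{5}$$

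An assignment of tasks to blocks is *admissible* if the single-task blocks are as guessed, and every light task $\tau_k$ assigned to a block $q$ has $e_{k,q}\ge\varepsilon D_k$. The blocks of $\pi^*$ form an admissible assignment.

**Step 2: Matching a bounded number of sums.** Call $d$ *tracked* if it is an integer power of $1+\varepsilon$ within a factor $2/\varepsilon$ of a guessed value of some $X_q$. There are boundedly many tracked values. They include all powers of $1+\varepsilon$ in $[\varepsilon X_q,X_q/\varepsilon]$ for $q\ge1$.

Let $M_q(d)$ be the mass of the light tasks in block $q$ with $e_{k,q}\le d$. For each block $q$ we record:

1. its mass and its utilization;
2. $M_q(d)$ for every tracked $d$;
3. for each heavy scale, the mass of each type and the utilization of the short tasks;
4. for each heavy scale $L$, the number of tasks of scale $L$ with each value of the pair $(\lceil D_k/(\eta L)\rceil,\lceil A_k/(\eta L)\rceil)$.

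These are boundedly many sums of nonnegative contributions of the tasks.

Assign the tasks one at a time, in all admissible ways. After each task, classify every sum by the integer part of its logarithm to the base $1+\xi/(2n)$, with zero as a separate class. Keep one partial assignment for each vector of classes. For fixed $\varepsilon$, the number of vectors is polynomial in the input length.

By induction, after $j$ tasks some kept assignment agrees with the corresponding partial assignment of $\pi^*$ up to a factor $(1+\xi/(2n))^j$ in every sum. So some final assignment agrees with $\pi^*$ up to a factor $1+\xi$ in every recorded sum, in both directions.

Turn each final assignment into an order by listing the blocks in sequence. Within block $q$, put the light tasks first, by nondecreasing $e_{k,q}$, and the heavy tasks after them. These orders are the output. Let $\pi$ be the one obtained from an assignment that agrees with $\pi^*$ as above.

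Suppose that $\pi$ is unschedulable in $\tau$. Let $\tau_k$ be its highest-priority task that can miss a deadline, and let $q$ be its block. We derive a contradiction.

**Step 3: The task $\tau_k$ is not light.** Suppose that it is. Applying Eq. (5) to the last task counted in $M_q^*(d)$ shows that, for every $d$,

$$M^*_q(d)>0\quad\Longrightarrow\quad X_{q-1}+M^*_q(d)\le d. \tag{6}$$

Let $d$ be the least power of $1+\varepsilon$ with $d\ge e_{k,q}$. In $\pi$ we have $M_q(d)>0$ and

$$P_k\le(1+\xi)X_{q-1}+M_q(d).$$

We claim that $P_k\le(1+2\varepsilon)d$. There are four cases.

(a) *$d<X_{q-1}$.* The largest power $d_0$ below $X_{q-1}$ is tracked, and $M_q^*(d_0)=0$ by Eq. (6). Hence $M_q(d)\le M_q(d_0)=0$, so this case does not occur.

(b) *$d\ge X_q$.* Then $P_k\le(1+\xi)X_q\le(1+\xi)d$.

(c) *$d$ is tracked.* Then $M_q^*(d)>0$, and Eq. (6) gives $P_k\le(1+\xi)(X_{q-1}+M^*_q(d))\le(1+\xi)d$.

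(d) *Otherwise,* $X_{q-1}/\varepsilon<d<\varepsilon X_q$. By admissibility and Property 1, every task $\tau_j$ counted in $M_q(d)$ satisfies $P_j^*\le D_j\le d/\varepsilon<X_q$. It therefore lies in one of the first $q$ blocks of $\pi^*$. Thus $M_q(d)\le X_{q-1}+M^*_q(d)$. This is at most $d$, by Eq. (6) if $M_q^*(d)>0$ and trivially otherwise. So $P_k\le(1+\xi)\varepsilon d+d\le(1+2\varepsilon)d$.

The claim gives $P_k\le(1+2\varepsilon)(1+\varepsilon)e_{k,q}\le e_{k,q}+4\varepsilon D_k$. The recorded utilizations give $V_k\le(1+\xi)(v_q+2\varepsilon)\le v_q+4\varepsilon$. Hence $\Phi_k\le(1-18\varepsilon)D_k$. By Lemma 5(b), $\tau_k$ meets its deadlines, a contradiction.

**Step 4: The task $\tau_k$ is not heavy.** Suppose that it is, and take its scale as the time unit. By item 4, block $q$ of $\pi^*$ contains a task $\tau_{k'}$ of the same scale with $|D_k-D_{k'}|\le\eta$ and $|A_k-A_{k'}|\le\eta$. Let $\sigma$ be the list above $\tau_k$ in $\pi$, and let $\sigma'$ be the list above $\tau_{k'}$ in $\pi^*$. Let $u$ and $u'$ be the utilizations of their short tasks.

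Property 1 for $\tau(\lambda)$ gives $P^*_{k'}\le\lambda$. So each of the first $q$ blocks is either the same single task in both orders, or has mass at most $\gamma$ in both. Each of $\sigma$ and $\sigma'$ consists of $q-1$ full blocks and a remainder of mass at most $\gamma$. In particular, $\sigma'$ has mass at most $\lambda$, and $\sigma$ has mass at most $(1+\xi)\lambda+\gamma\le1$. Items 1 and 3 also give

$$u\le(1+\xi)(u'+\varepsilon)\le u'+3\varepsilon .$$

For each of the first $q-1$ blocks and each type, match as much mass as possible between the two orders. By item 3, at most $\xi+\gamma\le\eta$ of the mass of $\sigma$ remains unmatched. Corresponding blocks start at positions that differ by at most $\xi$, so the positions of partners differ by at most $\xi+\gamma\le\eta$. A task of $\sigma'$ with mass above $\gamma$ forms its own block and is matched only to itself. We therefore have a coupling from $\sigma$ to $\sigma'$.

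By Lemma 2, $(\sigma,\tau_k)$ has a $(1-u-15\varepsilon,\ \delta)$-certificate. By Lemma 4, $(\sigma',\tau_{k'})$ has a $(1-u-16\varepsilon,\ \delta-10\eta)$-certificate. Since $1-u-16\varepsilon\ge1-u'-20\varepsilon$, Lemma 3 shows that $\pi^*$ is not schedulable in $\tau(\lambda)$. This is a contradiction. ∎

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm for constrained-deadline dynamic self-suspending tasks that either returns a schedulable priority order, or correctly reports that no fixed-priority order is schedulable at suspension-coherent speed $1/(1+\varepsilon)$.*

**Proof.** Let $\tau^0$ be the input, and let $s_0=(1-\varepsilon)\lambda$ as before. Obtain $\tau$ from $\tau^0(s_0)$ by multiplying its deadlines by $1-\varepsilon$. If $\tau$ is tame, compute the orders of Lemma 6. For each of them, run the test from the proof of Theorem 1 on $\tau^0$. Return an accepted order if there is one, and report failure in all other cases. A returned order is schedulable.

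Suppose that some order is schedulable in $\tau^0(s_0^2)$. It is then schedulable in $\tau(\lambda)$, which has the same deadlines and longer periods. By Property 1, $\tau$ is tame. By Lemma 6, one of the computed orders is schedulable in $\tau$, and hence in $\tau^0(s_0)$. The test accepts this order. Since $s_0^2\ge1-62\varepsilon$, rescaling $\varepsilon$ completes the proof. ∎

**Corollary 1.** *Fix $\kappa\ge0$, and consider systems with $S_i\le\kappa C_i$ for all $i$. Theorems 1 and 2 remain true when speed $1/(1+\varepsilon)$ means that every $C_i$ is multiplied by $1+\varepsilon$ and every $S_i$ is unchanged. The running times then also depend on $\kappa$.*

**Proof.** Run the algorithms with $\varepsilon'=\varepsilon/(\kappa+1)$. It suffices to show that an order that is unschedulable with the parameters $((1+\varepsilon')C_i,(1+\varepsilon')S_i)$ is also unschedulable with $((1+\varepsilon)C_i,S_i)$.

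Take the trace of Lemma 1(a) for the highest-priority task $\tau_k$ that can miss a deadline, and process its jobs one by one. Let each job of $\tau_i$ execute during $\varepsilon'S_i$ units of the level-$i$ idle time in its window, or during all of it if there is less. Remove any lower-priority execution at those instants. No level gains idle time.

Each window of $\tau_i$ now contains at most $S_i$ level-$i$ idle time. Each job executes for at most $(1+\varepsilon')C_i+\varepsilon'S_i\le(1+\varepsilon)C_i$. Finally, $(1+\varepsilon')A_k\le(1+\varepsilon)C_k+S_k$. So Lemma 1(b) applies. ∎

We close with an example that shows why the order among the higher-priority tasks cannot be ignored. Consider three tasks, given as $(C,S,D,T)$:

- $\tau_a=(1,0,2,4)$,
- $\tau_b=(1,4,7,7)$,
- $\tau_c=(1,0,3,3)$.

The order $(\tau_b,\tau_a,\tau_c)$ is schedulable. The response times of $\tau_b$ and $\tau_a$ are at most 5 and 2, so consecutive windows of either task are at least 2 apart. Each of them thus executes for at most 1 in any interval of length 3, which leaves one unit for $\tau_c$.

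In the order $(\tau_a,\tau_b,\tau_c)$, the first two tasks still meet their deadlines, by Eq. (1). Now consider $\tau(s)$ with $1\le s<8/7$. Let $\tau_a$ release jobs at times 0 and 5. A job of $\tau_b$ is released at time 0, suspends in $[1,5)$, and executes in $[6,7)$. Its successor is released at time $7s<8$ and executes at once. A job of $\tau_c$ released at time 5 then finishes at time 9, after its deadline $5+3s$.

Audsley's algorithm requires a test whose verdict on a task depends only on the set of higher-priority tasks, as Eq. (1) does. To be safe for both orders, such a test must reject $\tau_c$ at every speed below $8/7$, although the first order is schedulable at speed 1. No test of this kind can therefore give the guarantee of Theorem 1 for $\varepsilon<1/7$.

## References

1. N. C. Audsley. On priority assignment in fixed priority scheduling. *Information Processing Letters* 79(1), 2001.
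2. E. Bini, T. H. C. Nguyen, P. Richard, and S. K. Baruah. A response-time bound in fixed-priority scheduling with arbitrary deadlines. *IEEE Transactions on Computers* 58(2), 2009.
3. J.-J. Chen. Computational complexity and speedup factors analyses for self-suspending tasks. RTSS 2016.
4. J.-J. Chen, T. Hahn, R. Hoeksma, N. Megow, and G. von der Brüggen. Scheduling self-suspending tasks: New and old results. ECRTS 2019.
5. J.-J. Chen, W.-H. Huang, and G. Nelissen. A note on modeling self-suspending time as blocking time in real-time systems. arXiv:1602.07750, 2016.
6. J.-J. Chen, G. Nelissen, and W.-H. Huang. A unifying response time analysis framework for dynamic self-suspending tasks. ECRTS 2016.
7. J.-J. Chen et al. Many suspensions, many problems: A review of self-suspending tasks in real-time systems. *Real-Time Systems* 55(1), 2019.
8. P. Ekberg and W. Yi. Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard. RTSS 2017.
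9. N. Fisher and S. Baruah. A fully polynomial-time approximation scheme for feasibility analysis in static-priority systems with arbitrary relative deadlines. ECRTS 2005.
10. M. Günzel, G. von der Brüggen, and J.-J. Chen. Tighter worst-case response time bounds for jitter-based self-suspension analysis. ECRTS 2024.
11. M. Günzel, M. Sudvarg, M. Deppert, A. Li, N. Zhang, and J.-J. Chen. Optimal priority assignment for synchronous harmonic tasks with dynamic self-suspension. RTAS 2025.
12. M. Günzel, N. Ueter, and J.-J. Chen. Suspension-aware fixed-priority schedulability test with arbitrary deadlines and arrival curves. RTSS 2021.
13. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1), 1985.
14. W.-H. Huang, J.-J. Chen, H. Zhou, and C. Liu. PASS: Priority assignment of real-time tasks with dynamic suspending behavior under fixed-priority scheduling. DAC 2015.
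15. O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22(4), 1975.
16. R. Kleinberg and A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
17. J. W. S. Liu. *Real-Time Systems*. Prentice Hall, 2000, pp. 164–165.
18. R. Rajkumar, L. Sha, and J. P. Lehoczky. Real-time synchronization protocols for multiprocessors. RTSS 1988.
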